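# The Price of Relevance: Limits of Optimistic Estimate Pruning in Top-k Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosskreutz and Paurat find the top-$k$ relevant subgroups by combining a reduced search space with optimistic estimate pruning. They observe that this is usually faster than classical subgroup discovery. We determine what the combination can achieve in the worst case.

Consider any class of datasets that is closed under deleting and duplicating records, deleting features, and adding features that occur only in positive records. We prove that either the class has only polynomially many relevant subgroups, or finding the top $k$ is NP-hard, with $k$ part of the input. The hardness arises on datasets where the best possible optimistic estimates are computable in polynomial time, and where classical and closed top-$k$ discovery are polynomial.

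For fixed $k\ge2$ we obtain the exact exponent on a class where, for the WRACC quality, classical discovery is linear in the number $m$ of records. Up to polynomial factors in the number of features, relevant discovery takes time $m^k$, and the Strong Exponential Time Hypothesis rules out $m^{k-\varepsilon}$. We also prove unconditional, nearly matching bounds on the number of nodes that pruning with perfect estimates must consider.

## 1 Introduction

Subgroup discovery searches labeled data for the $k$ conjunctions of features with the highest quality. Many of these typically describe almost the same records. The theory of relevance [15, 6] therefore discards a subgroup if another one covers all of its positives and no further negatives.

Grosskreutz and Paurat [8] gave an exact algorithm for the resulting task. It traverses only descriptions that are closed on the positives, and it prunes with optimistic estimates. Their experiments support the view that relevance need not cost anything compared with classical discovery. They also report exceptions, which they attribute mainly to the lower pruning threshold left after dominated subgroups are removed. Among the directions they propose is the use of stronger estimates.

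In this paper, we ask how far this line can be taken. We make the estimate *perfect*: it returns the true maximum quality in a branch of the search. With such an estimate, the classical task needs $O(kn)$ evaluations for $n$ features [16]. The relevant task behaves very differently. Let $p$ be the number of positives and $N=n+p$.

- **Nodes.** For $k\ge2$, the relevant task can be solved with $k\sum_{i<k}\binom Ni$ perfect estimates (Theorem 7). There are datasets on which pruning must consider $(N/(3(k-1)))^{k-1}$ nodes, even if irrelevant subgroups are skipped for free (Theorem 8). This bound is unconditional.
- **Time.** There is a class $\mathcal M$ of datasets on which, for the WRACC quality, the classical task takes time $m\cdot\mathrm{poly}(n,k)$. For each fixed $k\ge2$, the relevant task on $\mathcal M$ takes time $m^k\,\mathrm{poly}(n)$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller exponent of $m$ (Theorem 9).
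- **A dichotomy.** On every class with the closure properties listed in the abstract, the relevant task is either polynomial *without any pruning*, or NP-hard (Theorem 12). In the second case, SETH also excludes any running time $|\mathcal C_p|^{1-\varepsilon}\,\mathrm{poly}(n,m,k)$, where $\mathcal C_p$ is the set of all descriptions closed on the positives. The algorithm of [8] achieves exponent 1.

Figure 1 shows where the difficulty enters. It appears only at the last step, from the closed-on-the-positives to the relevant subgroups.

| top-$k$ among | all descriptions | closed | closed on the positives | relevant |
|---|---|---|---|---|
| class $\mathcal S$, $k$ in the input | polynomial | polynomial | polynomial | NP-hard |
| class $\mathcal M$, fixed $k\ge2$, WRACC | $m$ | at most $m^2$ | at most $m^2$ | $m^k$, optimal under SETH |

*Figure 1: Complexity of four top-$k$ tasks on the classes defined in Section 3. The last row omits factors polynomial in $n$.*

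Section 2 fixes the definitions. Section 3 introduces our datasets and shows that everything except relevance is easy on them. Section 4 proves the bounds.

### 1.1 Related Work

Optimistic estimates go back to Wrobel [24] and were tightened in [10, 19]. Boley and Grosskreutz [3] combined them with closed descriptions. Garriga et al. [6] characterized the relevant subgroups among the closed-on-the-positives, which is the basis of [8].

Later work reduced the memory requirements by iterative deepening [9] and added dominance checks to the traversal [21]. The strongest guarantee we know is due to Grosskreutz [7], who lists *all* relevant subgroups in time polynomial in the input and their number. Our dichotomy shows that, on the classes it covers and unless P = NP, the top $k$ can be found in polynomial time only when this complete listing is polynomial as well.

Finding a single optimal conjunction is NP-hard in general [18]; see [2] for variants with constraints. Such results do not separate the relevant task from the classical one, since the two have the same optimum for $k=1$. We know of no earlier separation.

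In enumeration theory, Lawler [16] reduced finding the $k$ best solutions to constrained optimization. Requiring maximal solutions [17], or a prescribed output order [12], is known to make some enumeration problems hard. Kobayashi et al. [14] list small minimal solutions approximately.

We borrow several ideas. Our algorithm avoids known solutions by means of transversals, as in Dualize and Advance [11]. The minimum cut in Section 3.3 is the selection problem of Rhys [20]. Lemma 11 is a labeled analogue of the bound of Albano and Chornomaz [1] on the size of concept lattices.

## 2 Preliminaries

### 2.1 Subgroup Discovery

A dataset $DB$ consists of $m$ labeled records over a set $F$ of $n$ binary features. Of these records, $p$ are positive. We identify a record with the set of its features, and records may repeat.

A *description* $X\subseteq F$ covers a record $d$ if $X\subseteq d$. The covered positives and negatives are $TP(X)$ and $FP(X)$, and together they form the *extension* of $X$. If the extension has size $s>0$, the quality is

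$$q(X)=s^a\left(\frac{|TP(X)|}{s}-\frac pm\right),$$

and $q(X)=0$ if $s=0$. Here $a\in[0,1]$ is a fixed rational number. The value $a=1/2$ gives the binomial test quality. The value $a=1$ gives WRACC up to scaling, with

$$m\,q(X)=(m-p)\,|TP(X)|-p\,|FP(X)|. \tag{2.1}$$

Statements hold for every $a$ unless WRACC is mentioned. "Polynomial" means polynomial in $n$, $m$ and $k$.

Let $\Gamma_{sup}(X)$ be the intersection of all records covered by $X$, and $\Gamma^+(X)$ the intersection of all positives covered by $X$. An empty intersection is $F$. The fixpoints of these operators are the *closed* descriptions and the descriptions *closed on the positives*.

**Task 1 (Unfiltered top-$k$ discovery).** *For $\Gamma\in\{\mathrm{id},\Gamma_{sup},\Gamma^+\}$, find $k$ fixpoints of $\Gamma$ of highest quality.*

This defines three tasks, and $\Gamma=\mathrm{id}$ is the classical one. In all tasks, ties are broken arbitrarily, and all candidates are returned if there are fewer than $k$.

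### 2.2 The Theory of Relevance

A description $X$ *dominates* $Y$ if $TP(X)\supseteq TP(Y)$ and $FP(X)\subseteq FP(Y)$. In that case $q(X)\ge q(Y)$. Indeed, with $x=|TP|$, $y=|FP|$, $s=x+y$ and $\rho=p/m$, we have

$$q=xs^{a-1}-\rho s^a=(1-\rho)s^a-ys^{a-1}.$$

The first form is nonincreasing in $y$, and the second is nondecreasing in $x$. If one of the extensions is empty, the claim follows by comparing signs. Note that $\Gamma(X)$ dominates $X$ for each of the three operators.

A description is *relevant* if it is closed on the positives and every description dominating it has the same extension. Thus a relevant description never dominates a different relevant one.

**Proposition 1 (Garriga et al. [6]).** *A description $X$ is relevant if and only if it is closed on the positives and no $Z\subsetneq X$ closed on the positives has $FP(Z)=FP(X)$.*

**Lemma 2.** *For every $Y$, a relevant description $\mathrm{rel}(Y)$ dominating $Y$ can be computed in time $O(nm^2)$.*

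*Proof.* Start with $X=\Gamma^+(Y)$. For each positive $d$ in turn, replace $X$ by $X\cap d$ if this leaves $FP(X)$ unchanged. The result $X$ is closed on the positives and dominates $Y$.

Suppose that $Z\subsetneq X$ is closed on the positives and has the same false positives. Some positive $d$ contains $Z$ but not $X$. When $d$ was processed, the current description $X'$ satisfied $Z\subseteq X'\cap d\subseteq X'$ and $FP(X')=FP(Z)$. So it was replaced by $X'\cap d$, which gives $X\subseteq d$, a contradiction. Proposition 1 now applies. □

**Task 2 (Top-$k$ relevant discovery).** *Find $k$ relevant descriptions of highest quality.*

By Lemma 2 and the monotonicity of $q$ under dominance, this agrees with Task 2 of [8].

### 2.3 Perfect Estimates

A branch of a search is an *interval* $[A,B]=\{X:A\subseteq X\subseteq B\}$. The features in $A$ have been chosen, and those outside $B$ have been excluded. The *perfect estimate* is

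$$oe^*(A,B)=\max_{X\in[A,B]}q(X).$$

The procedure $\mathrm{best}(A,B)$ returns this value together with a maximizer. No valid optimistic estimate for the branch is smaller than $oe^*$.

Lawler's procedure [16] finds the $k$ best members of an interval with $O(kn)$ calls of $\mathrm{best}$. After extracting the optimum of an interval, it splits the remainder into at most $n$ intervals.

### 2.4 Complexity Assumptions

SETH states that for every $\varepsilon>0$ there is a $b$ such that satisfiability of $b$-CNF formulas on $u$ variables cannot be decided in time $O(2^{(1-\varepsilon)u})$. We use two standard problems.

**Hitting Set** asks for a smallest subset of $[u]=\{1,\dots,u\}$ that meets each of the sets $H_1,\dots,H_r\subseteq[u]$. We may assume that these sets are nonempty and pairwise incomparable. The problem is NP-hard [13]. Under SETH, for every $\varepsilon>0$ there is a $b$ such that instances with all $|H_i|\le b$ cannot be solved in time $O(2^{(1-\varepsilon)u})$ [4].

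**$k$-Orthogonal Vectors** has as input nonempty sets $V_0,\dots,V_{k-1}\subseteq\{0,1\}^\ell$, each of size at most $M$. It asks for vectors $v_i\in V_i$ with $\prod_i v_i[c]=0$ in every coordinate $c$. Under SETH, it cannot be solved in time $M^{k-\varepsilon}\,\mathrm{poly}(\ell)$ for any fixed $k\ge2$ and $\varepsilon>0$ [23, 22].

## 3 Datasets on Which Only Relevance Is Hard

Call a feature *pure* if no negative record has it, and *impure* otherwise. We use two classes of datasets:

- $\mathcal M$: every negative record lacks at most one impure feature.
- $\mathcal S\subseteq\mathcal M$: every record lacks at most one impure feature.

### 3.1 An Illustrative Example

| Id | Label | $f_1$ | $f_2$ | $f_3$ | $g_1$ | $g_2$ |
|---|---|---|---|---|---|---|
| $d_0$ | + | ✓ | ✓ | ✓ | ✓ | ✓ |
| $d_1$ | + | | ✓ | ✓ | | ✓ |
| $d_2$ | + | ✓ | | ✓ | | |
| $d_3$ | + | ✓ | ✓ | | ✓ | |
| $e_1$ | − | | ✓ | ✓ | | |
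| $e_2$ | − | ✓ | | ✓ | | |
| $e_3$ | − | ✓ | ✓ | | | |

*Table 1: A dataset in $\mathcal S$ with pure features $g_1$ and $g_2$.*

Optimizing the quality in Table 1 is trivial. Among descriptions built from the $f_j$, each additional feature improves the quality. Once a pure feature is present, no additional feature helps.

The two best relevant subgroups are described by $g_1$ and $g_2$. Any other relevant subgroup must escape domination by both. It must therefore cover one of $d_1,d_2$ and one of $d_2,d_3$, and the fewer of these records it covers, the better it is. The third relevant subgroup is $f_1\,\&\,f_3$. It corresponds to the minimum hitting set $\{2\}$ of $\{1,2\}$ and $\{2,3\}$.

### 3.2 Masking

Let $D_1,\dots,D_r$ be sets of positive records of $DB$. *Masking* $DB$ with these sets adds pure features $g_1,\dots,g_r$, where $g_i$ holds exactly in the positives outside $D_i$. The extensions and qualities of old descriptions do not change.

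**Lemma 3.** *Let the $D_i$ be nonempty and pairwise incomparable. Suppose that no description of $DB$ without false positives covers a record in any $D_i$. Then the relevant descriptions of the masked dataset are*

1. *the $r$ distinct descriptions $\Gamma^+(\{g_i\})$, called the masks, and*
2. *the relevant descriptions $X$ of $DB$ for which $TP(X)$ meets every $D_i$.*

*Proof.* Every description containing $g_i$ is dominated by $\{g_i\}$. If it is relevant, it therefore equals $\Gamma^+(\{g_i\})$.

Conversely, let $Y$ dominate $\{g_i\}$. Then $Y$ covers no negative and all positives outside $D_i$. If $Y$ uses only old features, it covers no record of $D_i$ by assumption. If $g_j\in Y$, then $D_j\subseteq D_i$, so $j=i$. In both cases $Y$ has the same extension as $\{g_i\}$. Hence the masks are relevant. They are distinct because the $D_i$ are.

Now let $X$ use only old features. If $TP(X)$ misses $D_i$, then $g_i\in\Gamma^+(X)$, and $X$ is not relevant. If $TP(X)$ meets every $D_i$, then no new feature enters its closure, and no description with a new feature dominates it. So it is relevant exactly if it was relevant in $DB$. □

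**Construction 1.** *The dataset $DB_u$ has features $F=\{f_1,\dots,f_u\}$ and a positive record $d_0=F$. For each $j\in[u]$, it has a positive $d_j$ and a negative $e_j$, both equal to $F\setminus\{f_j\}$. For a Hitting Set instance $\mathcal H=(H_1,\dots,H_r)$, the dataset $DB_u(\mathcal H)$ arises by masking with $D_i=\{d_j:j\in H_i\}$.*

These datasets belong to $\mathcal S$. For $S\subseteq[u]$, write $X_S=\{f_j:j\notin S\}$.

**Lemma 4.** *All $2^u$ descriptions of $DB_u$ are relevant. We have $q(X_S)=\varphi(|S|)$ for a strictly decreasing function $\varphi$. The relevant descriptions of $DB_u(\mathcal H)$ are the $r$ masks and the $X_S$ for which $S$ is a hitting set.*

*Proof.* The description $X_S$ covers $d_0$ and the records $d_j,e_j$ with $j\in S$. In $DB_u$ it is closed on the positives, and its proper subsets have more false positives. So it is relevant. With $s=|S|$, its quality is

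$$\varphi(s)=(2s+1)^a\left(\frac{s+1}{2s+1}-\frac{u+1}{2u+1}\right)=(2s+1)^{a-1}\,\frac{u-s}{2u+1}.$$

This is strictly decreasing for $0\le s\le u$. The only description without false positives is $F$, which covers only $d_0$. Hence Lemma 3 applies. □

### 3.3 The Unfiltered Tasks

Pure features never make Task 1 hard, on any dataset.

**Lemma 5.** *Let $DB'$ arise from $DB$ by adding pure features, and let $n$ count the features of $DB'$. For each version of Task 1, a solution for $DB'$ can be computed from a solution $G$ for $DB$ in time $m\cdot\mathrm{poly}(n,k)$.*

*Proof.* Let $\Gamma$ and $\Gamma'$ be the operators of the two datasets. A description with a new feature has no false positives, so specializing it cannot increase its quality.

Every fixpoint of $\Gamma'$ with a new feature $g$ is reached from $\Gamma'(\{g\})$ by steps $Y\mapsto\Gamma'(Y\cup\{f\})$. Quality does not increase along these steps. A best-first search therefore finds the $k$ best such fixpoints with $O(kn)$ closure computations. Put them into a pool, together with $\Gamma'(X)$ for all $X\in G$.

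The map $X\mapsto\Gamma'(X)$ does not lower the quality. It is injective on $G$, because the old features in $\Gamma'(X)$ are exactly those of $X$.

Let $Z$ be a fixpoint of $\Gamma'$ outside the pool. If $Z$ has a new feature, the search found $k$ fixpoints that are at least as good. Otherwise $Z$ is a fixpoint of $\Gamma$ outside $G$, and the $k$ images of $G$ are at least as good. So the $k$ best members of the pool form a solution. □

**Proposition 6.**

1. *On $\mathcal S$, the procedure $\mathrm{best}$ and all three versions of Task 1 take polynomial time.*
2. *On $\mathcal M$ with WRACC, $\mathrm{best}$ takes time $O(n^3m)$. The classical task takes time $m\cdot\mathrm{poly}(n,k)$, and the other two versions take time $m^2\cdot\mathrm{poly}(n,k)$.*

*Proof.* A member of $[A,B]$ that contains a pure feature $g$ is dominated by $A\cup\{g\}$. So $\mathrm{best}$ can handle pure features by at most $n$ quality evaluations. Together with Lemma 5, this lets us assume that there are no pure features. Let $x_f$ and $y_f$ be the numbers of positives and negatives that lack $f$.

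*Part 1.* Here

$$|TP(X)|=p-\sum_{f\in X}x_f,\qquad |FP(X)|=m-p-\sum_{f\in X}y_f.$$

Dynamic programming over the features finds all pairs of counts attained in $[A,B]$, with a witness for each. This implements $\mathrm{best}$.

The closed descriptions are the supersets of $\{f:x_f=y_f=0\}$. The descriptions closed on the positives are the supersets of $\{f:x_f=0\}$. Each version of Task 1 thus ranges over an interval, and Lawler's procedure solves it.

*Part 2.* The formula for $|FP(X)|$ still holds. By (2.1), we must minimize

$$(m-p)\,\bigl|TP(A)\setminus TP(X)\bigr|+p\sum_{f\in B\setminus X}y_f .$$

Build a network with the following arcs:

- from the source to each $f\in B\setminus A$, with capacity $p\,y_f$;
- from $f$ to each $d\in TP(A)$ that lacks $f$, with infinite capacity;
- from each $d\in TP(A)$ to the sink, with capacity $m-p$.

The cheapest cut whose source side contains exactly the features $X\setminus A$ has the displayed cost. The network has $O(nm)$ arcs, and simple residual paths have length $O(n)$. Dinic's algorithm [5] therefore needs $O(n)$ phases, each of cost $O(n^2m)$. Lawler's procedure then solves the classical task.

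For the other two versions, note that $|TP|$ is supermodular and $|FP|$ is modular. Hence

$$q(Y\cap Z)+q(Y\cup Z)\ge q(Y)+q(Z). \tag{3.1}$$

Let $R$ be the set of all records if $\Gamma=\Gamma_{sup}$, and the set of positives if $\Gamma=\Gamma^+$. Let $G$ be the set of fixpoints found so far. Consider all pairs $A\subseteq B$ with

$$A\in\{\emptyset\}\cup\{Y\cup\{f\}:Y\in G,\ f\in F\},\qquad B\in\{F\}\cup\{Y\cap d:Y\in G,\ d\in R\}.$$

Each such $B$ is a fixpoint. So the *candidate* $\Gamma(\mathrm{best}(A,B))$ lies in $[A,B]$ and is optimal there. We claim that for every fixpoint $X\notin G$, some candidate outside $G$ has quality at least $q(X)$.

Call a pair *good* if $A\subseteq X$ and $q(X\cap B)\ge q(X)$. The pair $(\emptyset,F)$ is good. Choose a good pair with $|A|$ maximum and, subject to that, $|B|$ minimum. Its candidate $Y$ satisfies $q(Y)\ge q(X\cap B)\ge q(X)$. Suppose that $Y\in G$, so that $Y\ne X$.

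- If $Y\subsetneq X$, take $f\in X\setminus Y$. The pair $(Y\cup\{f\},F)$ is good, which contradicts the choice of $A$.
- Otherwise some $d\in R$ contains $X$ but not $Y$. Apply (3.1) to $Y$ and $X\cap B$. Their union lies in $[A,B]$, so its quality is at most $q(Y)$. This gives $q(X\cap Y)\ge q(X\cap B)$. As $X\cap Y\cap d=X\cap Y$, the pair $(A,Y\cap d)$ is good, which contradicts the choice of $B$.

This proves the claim. Starting from $G=\emptyset$ and adding the best new candidate $k$ times solves the task with $O(k^3nm)$ calls of $\mathrm{best}$. □

## 4 The Limits of Pruning

We first give an algorithm that uses perfect estimates on arbitrary datasets. We then show that its node count and its running time are essentially optimal. Recall that $N=n+p$, and put $\Phi=\sum_{i<k}\binom Ni$.

### 4.1 The Algorithm

A *condition* is a feature or a positive record. A description $Y$ satisfies the feature $f$ if $f\in Y$, and it satisfies the record $d$ if $Y\subseteq d$. The descriptions that satisfy all conditions in a set $T$ form an interval $I(T)$, possibly empty. Define

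$$E(X)=\{\text{positives outside }TP(X)\}\cup\{f:\text{some record in }FP(X)\text{ lacks }f\}.$$

By the definition of dominance, $X$ fails to dominate $Y$ exactly if $Y$ satisfies a condition in $E(X)$.

**Algorithm 1** Top-$k$ relevant discovery with perfect estimates

```
1: for j = 0, ..., k-1 do
2:    call best on every nonempty I(T) such that |T| <= j
         and T meets each of E(X_1), ..., E(X_j)
3:    if there is no such interval then stop
4:    let Y be a returned description of highest quality
5:    output X_{j+1} = rel(Y)
```

**Theorem 7.** *Algorithm 1 solves Task 2 on every dataset. It makes at most $k\Phi$ calls of $\mathrm{best}$ and takes additional time $\Phi\cdot\mathrm{poly}(n,k)+O(knm^2)$.*

*Proof.* The intervals in Line 2 together contain exactly the descriptions dominated by none of $X_1,\dots,X_j$. In particular, they contain every relevant description not yet output.

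The description $X_{j+1}$ dominates $Y$. It is therefore new, and at least as good as every remaining relevant description. Each round considers at most $\Phi$ sets $T$ and applies Lemma 2 once. □

### 4.2 The Number of Nodes

Suppose that there are at least $k$ relevant descriptions, and let $\theta$ be the quality of the $k$-th best.

**Definition 1.** *A* pruning certificate *is a family of intervals such that*

- *for every relevant subgroup, some description with the same extension lies in one of the intervals, and*
- *every interval is a single description or has perfect estimate at most $\theta$.*

Consider a search that accounts for every relevant subgroup either by evaluating it, or by cutting off a branch whose optimistic estimate is at most a threshold $\theta'\le\theta$. Its evaluated nodes and pruned branches form a certificate.

The definition gives the search every advantage. It may know $\theta$ in advance, branch in any way, and discard regions without relevant subgroups at no cost. For comparison, Lawler's procedure gives the analogous certificate for the classical task with at most $k(n+1)$ intervals.

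**Theorem 8.** *Let $k\ge2$ and $r=k-1$.*

1. *Every dataset with at least $k$ relevant descriptions has a certificate of size at most $r+\Phi$. For $N\ge r$, this is at most $r+(eN/r)^r$.*
2. *For every integer $t\ge2$, there is a dataset in $\mathcal S$ with $m=2tr+1$ and $N\le3tr$ on which every certificate has size at least $t^r\ge(N/(3r))^r$.*

*Proof.* For Part 1, take the singletons $\{X_1\},\dots,\{X_r\}$ and the intervals from the last round of Algorithm 1. Their perfect estimates are at most $q(X_k)=\theta$.

For Part 2, let $u=tr$, and let $\mathcal H$ partition $[u]$ into $r$ blocks of size $t$. The dataset $DB_u(\mathcal H)$ has $N=2tr+r+1\le3tr$. Every hitting set has at least $r$ elements. By Lemma 4, only the $r$ masks can be relevant with quality above $\varphi(r)$. Hence $\theta\le\varphi(r)$.

There are $t^r$ sets $S$ with exactly one element in each block, and each $X_S$ is relevant. It is the only description of its extension: it covers a negative, which rules out pure features, and the covered negatives determine $S$.

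An interval containing two of these descriptions, $X_S$ and $X_{S'}$, also contains their union $X_{S\cap S'}$. Since $|S\cap S'|<r$, this union has quality greater than $\varphi(r)\ge\theta$. The interval is then not allowed in a certificate. So the $t^r$ descriptions lie in different intervals. □

The algorithm of [8] bounds *all* specializations of a node at once, and it can be much worse than these bounds. Take WRACC, $k=2$ and the single set $H_1=[u]$. Each $X_S$ with $S\ne\emptyset$ has the specialization $X_\emptyset$, whose quality exceeds $\theta$. Whatever optimistic estimate is used, that algorithm visits all $2^u-1$ of these nodes.

### 4.3 Runtime Complexity

The next bound applies to all algorithms, whether or not they prune.

**Theorem 9.** *Fix $k\ge2$.*

1. *On $\mathcal M$ with WRACC, Task 2 can be solved in time $O((n+m)^{k-1}n^3m)$.*
2. *Under SETH, for every $a$ and every $\varepsilon>0$, no algorithm solves Task 2 on $\mathcal M$ in time $m^{k-\varepsilon}\,\mathrm{poly}(n)$. This holds even for deciding whether there are $k$ relevant descriptions of positive quality.*

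Part 1 follows from Theorem 7 and Proposition 6. For Part 2, we let $k-1$ masks force the choice of $k-1$ vectors. The quality of the resulting subgroup then counts the ways to choose the last vector.

**Construction 2.** *Given an instance $V_0,\dots,V_r$ of $k$-Orthogonal Vectors with $r=k-1$, let $L=\sum_i|V_i|$ and $F=[\ell]\times\{0,1\}^r$. Create the following records.*

- *For $1\le i\le r$ and $v\in V_i$, a positive $d_{i,v}=\{(c,\sigma):\sigma_i=v[c]\}$.*
- *For $v\in V_0$, a positive $d_{0,v}=F\setminus\{(c,1^r):v[c]=1\}$.*
- *$\alpha=L(|F|-\ell)-r$ positive copies of $F$.*
- *$\beta=L(\ell-1)+r$ positive copies of $\emptyset$.*
- *For each $f\in F$, $L$ negative copies of $F\setminus\{f\}$.*

*Then mask with $D_i=\{d_{i,v}:v\in V_i\}$ for $1\le i\le r$.*

*Proof of Theorem 9, Part 2.* Since $|F|\ge2\ell$ and $L>r$, both $\alpha$ and $\beta$ are positive. The dataset belongs to $\mathcal M$. It has $L+\alpha+\beta=L|F|$ positives and equally many negatives. Thus $m=O(M\ell)$ and $n=O(\ell)$. For every $a$, the sign of $q(X)$ is the sign of

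$$\Delta(X)=|TP(X)|-|FP(X)|.$$

Before masking, the only description without false positives is $F$, and it covers no record in any $D_i$. So Lemma 3 applies. The $r$ masks have positive quality, because they cover the $\alpha$ copies of $F$ and no negative. It remains to show that a further relevant description of positive quality exists exactly if the instance has a solution.

We have $\Delta(\emptyset)=0$. For nonempty $X\subseteq F$, let $z(X)$ be the number of covered records $d_{i,v}$ with $0\le i\le r$. Then

$$\Delta(X)=\alpha+z(X)-L(|F|-|X|)=z(X)-r-L(\ell-|X|). \tag{4.1}$$

By Lemma 3, a relevant description other than a mask covers some record $d_{i,v_i}$ for each $1\le i\le r$. It is therefore a subset of

$$X_{\mathbf v}=\bigcap_{i=1}^r d_{i,v_i}=\bigl\{(c,(v_1[c],\dots,v_r[c])):c\in[\ell]\bigr\},$$

which has exactly $\ell$ elements. Since $z(X)\le L$, equation (4.1) shows that no proper subset of $X_{\mathbf v}$ has positive quality.

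Each $X_{\mathbf v}$ is itself relevant. Before masking, it is an intersection of positives, and its proper subsets have more false positives. Moreover, it covers a record in every $D_i$.

In fact it covers exactly one record in each $D_i$, because it determines $v_i$. It covers $d_{0,v_0}$ exactly if there is no coordinate in which $v_0,v_1,\dots,v_r$ are all 1. By (4.1),

$$\Delta(X_{\mathbf v})=\bigl|\{v_0\in V_0: (v_0,v_1,\dots,v_r)\text{ is a solution}\}\bigr|.$$

So there are $r+1=k$ relevant descriptions of positive quality exactly if the instance has a solution.

The construction takes time $M\,\mathrm{poly}(\ell)$. An algorithm with running time $m^{k-\varepsilon}\,\mathrm{poly}(n)$, where we may assume $\varepsilon\le1$, would solve $k$-Orthogonal Vectors in time $M^{k-\varepsilon}\,\mathrm{poly}(\ell)$. □

For WRACC on $\mathcal M$, the best relevant subgroup can thus be found in time linear in $m$. Under SETH, each further one raises the exponent by one. When $k$ is part of the input, even approximation is hard.

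**Proposition 10.** *On $\mathcal M$, with $k$ given in unary, it is NP-complete to decide whether there are $k$ relevant descriptions of positive quality. Hence, unless P = NP, the quality of the $k$-th relevant subgroup cannot be approximated within any multiplicative factor in polynomial time.*

*Proof.* Membership in NP follows from Lemma 2, since $X$ is relevant exactly if $\mathrm{rel}(X)=X$.

For hardness, ask whether $\mathcal H$ has a hitting set of size at most $h$, where $1\le h<u$. Modify $DB_u$ by using $h+1$ copies of $d_0$, two copies of each $e_j$, and $u-h-1$ additional positives equal to $\emptyset$. Mask as in Construction 1. There are $2u$ positives and $2u$ negatives.

As in Lemma 4, the relevant descriptions are the $r$ masks and the $X_S$ for hitting sets $S$. The masks have positive quality, and $q(X_{[u]})=0$. For $S\ne[u]$, we have

$$|TP(X_S)|-|FP(X_S)|=h+1-|S|.$$

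So there are $r+1$ relevant descriptions of positive quality exactly if some hitting set has size at most $h$. □

### 4.4 A Dichotomy

One might hope to avoid these examples by restricting the data. We now show that, within a broad family of restrictions, this works only if the number of relevant subgroups is already small.

**Definition 2.** *A class of datasets is* robust *if it is closed under renaming, deleting and duplicating records, deleting features, and adding a pure feature that holds in an arbitrary set of positives.*

Both $\mathcal S$ and $\mathcal M$ are robust. By Lemma 5, allowing additional pure features never destroys the tractability of Task 1.

**Definition 3.** *A* twin scale *is a set $W$ of features such that, for each $f\in W$, some positive and some negative contain $W\setminus\{f\}$ and lack $f$. Let $\delta(DB)$ be the largest size of a twin scale in $DB$.*

**Lemma 11.** *Every relevant description is $\Gamma^+(W)$ for a twin scale $W$.*

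*Proof.* Let $X$ be relevant. Choose a minimal $Z\subseteq X$ with $FP(Z)=FP(X)$. As $Z\subseteq\Gamma^+(Z)\subseteq X$, Proposition 1 gives $\Gamma^+(Z)=X$. Next choose a minimal $W\subseteq Z$ with $TP(W)=TP(Z)$. Then $\Gamma^+(W)=X$.

Let $f\in W$. By minimality of $W$, some positive contains $W\setminus\{f\}$ and lacks $f$. By minimality of $Z$, some negative contains $Z\setminus\{f\}\supseteq W\setminus\{f\}$ and lacks $f$. □

**Theorem 12.** *Let $\mathcal D$ be a robust class, and let $k$ be part of the input.*

1. *If $\delta\le\delta_0$ throughout $\mathcal D$, then every dataset in $\mathcal D$ has at most $\sum_{i\le\delta_0}\binom ni$ relevant descriptions. They can all be listed in polynomial time.*
2. *If $\delta$ is unbounded on $\mathcal D$, then $\mathcal D\supseteq\mathcal S$. In particular, $\mathcal D$ contains datasets with $2^n$ relevant descriptions and $m=2n+1$. Task 2 is NP-hard on $\mathcal S$. Under SETH, it cannot be solved on $\mathcal S$ in time $|\mathcal C_p|^{1-\varepsilon}\,\mathrm{poly}(n,m,k)$ for any $0<\varepsilon<1$.*

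*Proof.* Part 1 follows from Lemma 11. To list the relevant descriptions, compute $\mathrm{rel}(W)$ for every $W$ with $|W|\le\delta_0$. The procedure of Lemma 2 returns $\Gamma^+(W)$ whenever that description is relevant.

For Part 2, take a dataset in $\mathcal S$ with $u$ impure features. Some member of $\mathcal D$ has a twin scale of size $u+1$. Keep only its witnessing records and $u$ of its features, and call this feature set $F$. The records $F$ and $F\setminus\{f\}$, for $f\in F$, now occur with both labels. Duplicating and deleting records yields the impure part of the given dataset, and its pure features can then be added. Thus $\mathcal S\subseteq\mathcal D$. The datasets $DB_u$ have $2^u$ relevant descriptions by Lemma 4.

Given a Hitting Set instance $\mathcal H$ with $r$ sets, solve Task 2 on $DB_u(\mathcal H)$ with $k=r+1$. There are only $r$ masks, so the output contains at least one description $X_S$. Since $\varphi$ is strictly decreasing, the best $X_S$ in the output gives a minimum hitting set. This proves NP-hardness.

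A description closed on the positives is determined by the positives it covers, and $d_0$ is always covered. Hence $|\mathcal C_p|\le2^u$. If all $|H_i|\le b$, then $n$, $m$ and $k$ are $O(u^b)$. The stated running time would therefore solve these instances in time

$$2^{(1-\varepsilon)u}\,u^{O(b)}=O\bigl(2^{(1-\varepsilon/2)u}\bigr)$$

for every fixed $b$. This contradicts SETH by [4]. □

Every relevant description belongs to $\mathcal C_p$. So the last bound also excludes exponents below 1 in the number of relevant subgroups. By Proposition 6, all of this holds on datasets where perfect estimates take polynomial time.

Closure under pure features cannot be dropped from the theorem. Consider the datasets in which every record lacks at most one feature. This class has the other closure properties and contains every $DB_u$. In the notation of Proposition 6, its relevant descriptions form the interval

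$$\bigl[\{f:x_f=0\},\ \{f:x_f=0\text{ or }y_f>0\}\bigr].$$

Lawler's procedure therefore solves Task 2 on this class in polynomial time.

## 5 Conclusions

We have shown that the cost of relevance in top-$k$ subgroup discovery cannot be removed by better optimistic estimates. With perfect estimates and free skipping of irrelevant subgroups, the worst-case number of nodes is $(\Theta(N/k))^{k-1}$ for $N\ge5(k-1)$, whereas the classical task needs $O(kn)$. On the class $\mathcal M$ with WRACC and fixed $k$, relevance raises the exponent of $m$ from 1 to exactly $k$, assuming SETH. On robust classes, unless P = NP, the task is polynomial precisely when there are polynomially many relevant subgroups.

These are worst-case statements, and they are consistent with the speedups measured in [8]. They show that those speedups depend on properties of the data and cannot be turned into a general guarantee.

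Two questions remain open. One is to classify the classes that are not closed under adding pure features. The other is to identify the robust classes on which the exponent of the running time can be made independent of $k$, at the price of a factor that depends only on $k$.

## References

[1] A. Albano and B. Chornomaz. Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension. *Int. J. General Systems*, 46(5), 2017.

[2] J. Bach. Using constraints to discover sparse and alternative subgroup descriptions. arXiv:2406.01411, 2024.

[3] M. Boley and H. Grosskreutz. Non-redundant subgroup discovery using a closure system. In *ECML/PKDD*, 2009.

[4] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 12(3), 2016.

[5] E. A. Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Math. Doklady*, 11, 1970.

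[6] G. C. Garriga, P. Kralj, and N. Lavrač. Closed sets for labeled data. *J. Mach. Learn. Res.*, 9:559–580, 2008.

[7] H. Grosskreutz. Class relevant pattern mining in output-polynomial time. In *SDM*, 2012.

[8] H. Grosskreutz and D. Paurat. Fast discovery of relevant subgroups using a reduced search space. Technical report, Fraunhofer IAIS, 2010.

[9] H. Grosskreutz and D. Paurat. Fast and memory-efficient discovery of the top-k relevant subgroups in a reduced candidate space. In *ECML/PKDD*, pages 533–548, 2011.

[10] H. Grosskreutz, S. Rüping, and S. Wrobel. Tight optimistic estimates for fast subgroup discovery. In *ECML/PKDD*, pages 440–456, 2008.

[11] D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen, and R. S. Sharma. Discovering all most specific sentences. *ACM Trans. Database Syst.*, 28(2), 2003.

[12] D. S. Johnson, M. Yannakakis, and C. H. Papadimitriou. On generating all maximal independent sets. *Inf. Process. Lett.*, 27(3), 1988.

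[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[14] Y. Kobayashi, K. Kurita, and K. Wasa. Efficient constant-factor approximate enumeration of minimal subsets for monotone properties with weight constraints. arXiv:2009.08830.

[15] N. Lavrač and D. Gamberger. Relevancy in constraint-based subgroup discovery. In *Constraint-Based Mining and Inductive Databases*, 2005.

[16] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7), 1972.

[17] E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Comput.*, 9(3), 1980.

[18] S. Morishita and J. Sese. Traversing itemset lattices with statistical metric pruning. In *PODS*, 2000.

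[19] S. Nijssen, T. Guns, and L. De Raedt. Correlated itemset mining in ROC space: a constraint programming approach. In *KDD*, pages 647–656, 2009.

[20] J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 17(3), 1970.

[21] H. Seki and T. Yamada. A CbO-based algorithm for mining class relevant patterns. In *CLA*, CEUR-WS 2668, 2020.

[22] V. Vassilevska Williams. On some fine-grained questions in algorithms and complexity. In *Proc. ICM*, 2018.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348(2–3), 2005.

[24] S. Wrobel. An algorithm for multi-relational discovery of subgroups. In *PKDD*, 1997.
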